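\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OO}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\bu}{\bm{u}}
\newcommand{\buh}{\hat{\bm{u}}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\br}{\bm{r}}
\newcommand{\bD}{\bm{D}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dV}{\,\mathrm{d}V}
\newcommand{\JPL}{J_{\mathrm{PL}}}
\newcommand{\CQ}{C_{\mathrm{Q}}}
\newcommand{\deta}{\frac{\mathrm{d}}{\mathrm{d}\eta}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}

\title{Shape sensitivities of Stokesian peristaltic pumps using the vorticity}
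\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the formulas of Bonnet, Liu and Veerapaneni for the shape derivatives of the power loss and mass flow rate of a two-dimensional Stokesian peristaltic pump. A single circulation identity expresses both functionals, to first order in the perturbation, as integrals of fixed scalar functions over the perturbed channel and its walls. The formulas follow on differentiating these integrals. Neither the flow nor the wall tangent is differentiated with respect to the shape, and the argument covers every Lipschitz perturbation for which the functionals are defined.
\end{abstract}

\section{Introduction}

A peristaltic pump moves fluid by sending a wave along the walls of a channel. Walker and Shelley~\cite{WS} computed wave shapes that deliver a given flow rate with the least power. For Stokes flow between inextensible walls, Bonnet, Liu and Veerapaneni~\cite{BLV} showed that the shape derivatives of the power loss and the flow rate can be evaluated from the wall pressure and shear stress of two flows, so that the optimization can be run with a boundary integral solver. These formulas, Propositions~2 and~3 of~\cite{BLV}, are the main result of that paper.

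Their derivation starts by differentiating a three-field weak formulation and the wall velocity. The material derivatives are then eliminated by suitable test functions, the remaining domain integrals are moved to the boundary by a tensorial divergence identity, and the velocity gradients on the wall are computed in curvilinear coordinates. The extensions to particle transport~\cite{BLVZ} and to microswimmers~\cite{LZGBV} follow the same route. The usual alternative works with the local (Eulerian) derivative of the flow, as in~\cite{MIP} for rigid bodies. That avoids the divergence identity, but one must still show that the flow is shape differentiable, linearize its boundary condition and evaluate its gradient on the wall.

The goal of this work is a proof that needs none of these steps. It rests on the observation that an inextensible wall moves along itself with a uniform speed $U$, so that $\bu\cdot\mathrm{d}\bx=U\ds$ there. Hence, when the vorticity of the perturbed flow is tested against a scalar function $h$, each wall contributes only $\pm U\int h\ds$. No boundary condition is required of $h$, so the same $h$ serves for all nearby shapes. Taking for $h$ the unperturbed forward and adjoint vorticities gives the two formulas. The only estimate needed is that the flow changes by $O(\eta)$ under a perturbation of size $\eta$. This is weaker than the differentiability taken for granted in~\cite{BLV}, and we prove it.

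Several ingredients are borrowed. Testing the vorticity against harmonic functions is a classical way to impose wall conditions~\cite{GP,QV}; see also~\cite{LM}. The relation between dissipation and vorticity is a case of the Bobyleff--Forsythe formula~\cite{Serrin}. Michelin and Lauga~\cite{ML} obtained the flow rate in a fixed channel from a pressure-driven dual flow. That a Lipschitz estimate on the state can replace its shape derivative is the principle of Ito, Kunisch and Peichl~\cite{IKP}. We are not aware of an earlier derivation of the pump sensitivities from the vorticity.

In Section~\ref{sc:form}, we recall the pumping problem and rewrite it in terms of the vorticity. In Section~\ref{sc:sens}, we prove the two formulas (Propositions~\ref{pr:J} and~\ref{pr:Q}), restoring in the second a factor omitted in the arXiv version of~\cite{BLV}. Conclusions follow in Section~\ref{sc:concl}, and two auxiliary lemmas are proved in the appendix.

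\section{Problem formulation}\label{sc:form}

\subsection{Channel geometry and wall motion}

We keep the conventions of~\cite{BLV}. The wave has length $L$ and velocity $c\be_1$, with $c>0$. In the frame moving with it, one period $\OO$ of the channel is bounded by the upper and lower walls $\G^+$, $\G^-$ and by the sections $\G_0$, $\G_L$ at $x_1=0$, $x_1=L$. The wall $\G^\pm$ has length $\ell^\pm$ and meets $\G_L$ at $\bz^\pm$. We identify $\G_0$ with $\G_L$, so that $\OO$ is a domain with boundary $\G:=\G^+\cup\G^-$ in the cylinder $\mathbb{R}^2/L\mathbb{Z}\be_1$, and all function spaces consist of periodic functions. The walls of $\OO$ are smooth. The degree of smoothness is left unspecified in~\cite{BLV}; class $C^4$ is enough here.

The arclength $s$ runs leftwards on both walls, $\bt$ is the corresponding unit tangent, $\bn$ is the outward unit normal, and the curvature is defined by $\partial_s\bt=\kappa\bn$. Set $\eps:=\pm1$ on $\G^\pm$ and $(a_1,a_2)^\perp:=(-a_2,a_1)$. Then
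\begin{equation}\label{geom}
 \text{(a)}\ \ \bn^\perp=\eps\bt,\qquad\qquad
 \text{(b)}\ \ \int_{\G^\pm}\kappa\ds=0 .
\end{equation}
Here (a) says that $\eps\bt$ is the positively oriented tangent to $\partial\OO$. Item (b) says that the tangent to a simple periodic curve makes no net turn; it is the theorem of turning tangents for the Jordan curve obtained from the wall by the map $\bx\mapsto\exp(2\pi i(x_1+ix_2)/L)$.

Each wall slides along itself with velocity $U\bt$, where $U:=c\ell^\pm/L$ on $\G^\pm$.

\subsection{Forward and adjoint problems, shape functionals}

With $\mu$ the viscosity, the forward flow $(\bu,p)$ and the adjoint flow $(\buh,\hat p)$ solve
\begin{align}
 \nabla p&=\mu\Delta\bu,\quad \Div\bu=0\ \text{ in }\OO, &\bu&=U\bt\ \text{ on }\G, &&\bu\text{ and }p\text{ periodic},\label{forward}\\
 \nabla\hat p&=\mu\Delta\buh,\quad \Div\buh=0\ \text{ in }\OO, &\buh&=\bm0\ \text{ on }\G, &&\buh\text{ and }\hat p-x_1/L\text{ periodic}.\label{adjoint}
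\end{align}
We take $p$ of zero mean. Let $\bD[\bu]$ be the symmetric part of $\nabla\bu$. The wall traction is $\bm f:=-p\bn+2\mu\bD[\bu]\bn$, the shear stress is $f_s:=\bm f\cdot\bt$, and $\hat f_s$ is defined likewise. The power loss is
\begin{equation}\label{J}
 \JPL(\OO):=\langle\bm f,\bu+c\be_1\rangle_\G=2\mu\int_\OO|\bD[\bu]|^2\dV,
\end{equation}
the second form following by integration by parts. The mass flow rate functional, for a target value $Q_0$, is
\begin{equation}\label{Q}
 \CQ(\OO):=I(\OO)+\frac cL|\OO|-Q_0,\qquad I(\OO):=\frac1L\int_\OO u_1\dV .
\end{equation}

We use two textbook facts on the Stokes system~\cite[Chap.~I, Sec.~2]{Temam}, \cite[Chap.~IV]{Galdi}, both on the fixed domain $\OO$ only. First, $\bu,\buh$ are $C^2$ and $p,\hat p$ are $C^1$ up to the walls. Second, every $\bv\in H^1(\OO)$ and every $q\in L^2(\OO)$ of zero mean satisfy
\begin{equation}\label{wellposed}
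 \|\bv\|_{H^1}+\|q\|_{L^2}\le C\big(\|\nabla q-\mu\Delta\bv\|_{H^{-1}}+\|\Div\bv\|_{L^2}+\|\bv\|_{H^{1/2}(\G)}\big).
\end{equation}
Periodicity affects neither fact: the first is local, and the second depends only on the trace theorem, the Poincar\'e inequality and a bounded right inverse of the divergence.

\subsection{Vorticity formulation}

Write $\curl\bv:=\partial_1v_2-\partial_2v_1$ and $\nabla^\perp h:=(\nabla h)^\perp$, and let $\omega:=\curl\bu$ and $\hat\omega:=\curl\buh$. Since $\Delta\bv=\nabla^\perp\curl\bv$ for divergence-free $\bv$, the momentum equations read
\begin{equation}\label{CR}
 \nabla p=\mu\nabla^\perp\omega,\qquad\nabla\hat p=\mu\nabla^\perp\hat\omega\qquad\text{in }\OO .
\end{equation}
On the walls,
\begin{equation}\label{wall}
 \text{(a)}\ \ \eps\mu\,\partial_n\omega=\partial_sp,\quad \eps\mu\,\partial_n\hat\omega=\partial_s\hat p,\qquad
 \text{(b)}\ \ \eps\mu\omega=f_s-2\mu U\kappa,\quad \eps\mu\hat\omega=\hat f_s .
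\end{equation}
Indeed, (a) is the tangential component of~\eqref{CR}. For (b), the definitions give $f_s/\mu=\bt\cdot\partial_n\bu+\bn\cdot\partial_s\bu$ and $\eps\omega=\bt\cdot\partial_n\bu-\bn\cdot\partial_s\bu$, and likewise for $\buh$, while $\partial_s\bu=U\kappa\bn$ and $\partial_s\buh=\bm0$.

\section{Shape sensitivities}\label{sc:sens}

\subsection{Shape perturbations: an overview}\label{sc:over}

\paragraph{Admissible transformations.}
Let $\Theta$ be the space of transformation velocities used in~\cite{BLV}: the fields $\bth\in W^{1,\infty}$ that (i) are periodic, (ii) satisfy $\theta_1=0$ on $\G_0$ and (iii) vanish at $\bz^-$. Set $\theta_n:=\bth\cdot\bn$ and, for small $\eta\ge0$,
\[
 T_\eta(\bx):=\bx+\eta\bth(\bx),\qquad \OO_\eta:=T_\eta(\OO).
\]
A subscript $\eta$ marks the quantities attached to the Lipschitz domain $\OO_\eta$. The shape derivative $\langle J'(\OO),\bth\rangle$ of a functional $J$ is the derivative of $J(\OO_\eta)$ at $\eta=0$.

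For $\JPL$ and $\CQ$, this definition presupposes that the forward problem on $\OO_\eta$ has a solution $(\bu_\eta,p_\eta)\in H^1\times L^2$ for all small $\eta$. We call $\bth\in\Theta$ \emph{admissible} in that case, and assume nothing more. Every $\bth\in\Theta$ that is $C^2$ along the closed curves $\G^\pm$ is admissible. A field that creates a corner is not, since the wall velocity then has a jump and is not the trace of an $H^1$ field. We normalize $p_\eta$ so that $p_\eta\circ T_\eta$ has zero mean.

\paragraph{Integrals of a fixed function.}
If $h$ is periodic, $C^1$ and independent of $\eta$, then at $\eta=0$
\begin{equation}\label{transport}
 \text{(a)}\ \ \deta\int_{\OO_\eta}h\dV=\int_\G h\,\theta_n\ds,\qquad
 \text{(b)}\ \ \deta\int_{\G^\pm_\eta}h\ds=\int_{\G^\pm}(\partial_nh-\kappa h)\,\theta_n\ds .
\end{equation}
These classical formulas hold for Lipschitz $\bth$: a change of variables gives the derivatives as $\int_\OO\Div(h\bth)\dV$ and $\int_{\G^\pm}(\nabla h\cdot\bth+h\,\bt\cdot\partial_s\bth)\ds$, and one integrates by parts. With $h=1$ we find the derivatives of the wall lengths and speeds,
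\begin{equation}\label{ldot}
 \dot\ell^\pm=-\int_{\G^\pm}\kappa\theta_n\ds,\qquad \dot U=c\dot\ell^\pm/L\ \text{ on }\G^\pm .
\end{equation}

\paragraph{Circulation.}
Because $\bu_\eta\cdot\bt_\eta=U_\eta$ on the walls, the circulation of $h\bu_\eta$ around $\partial\OO_\eta$ is
\begin{equation}\label{Lambda}
 \Lambda_\eta(h):=\frac{c\ell_\eta^+}{L}\int_{\G_\eta^+}h\ds-\frac{c\ell_\eta^-}{L}\int_{\G_\eta^-}h\ds .
\end{equation}
This expression does not involve the unknown flow. By~(\ref{transport}b), its derivative at $\eta=0$ is
\begin{equation}\label{dLambda}
 \deta\Lambda_\eta(h)=\int_\G\eps\big\{\dot Uh+U(\partial_nh-\kappa h)\,\theta_n\big\}\ds .
\end{equation}

\subsection{Forward solution in the perturbed channel}

Extend $\bu,\buh$ across the walls as periodic $C^2$ fields, and $p,\ \hat p-x_1/L$ as periodic $C^1$ functions. This also extends $\omega$ and $\hat\omega$. The extensions are fixed once and for all, and need not satisfy any equation outside $\OO$. The next two lemmas are proved in Appendix~\ref{app}.

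\begin{lemma}\label{lm:stab}
For admissible $\bth$, we have $\|\bu_\eta-\bu\|_{H^1(\OO_\eta)}+\|p_\eta-p\|_{L^2(\OO_\eta)}=O(\eta)$.
\end{lemma}

\begin{lemma}\label{lm:ens}
For admissible $\bth$ and small $\eta\ge0$, we have $\JPL(\OO_\eta)=\mu\int_{\OO_\eta}\omega_\eta^2\dV$.
\end{lemma}

Both sensitivity formulas come from the following identity. Here and below, all remainders vanish at $\eta=0$.

\begin{lemma}\label{lm:circ}
Let $\bth$ be admissible and $\delta\in\mathbb{R}$. Let $h$ and $q-\delta x_1/L$ be periodic $C^1$ functions such that $\nabla q=\nabla^\perp h$ in $\OO$. Then
\[
 \int_{\OO_\eta}h\,\omega_\eta\dV+\delta\,I(\OO_\eta)=\Lambda_\eta(h)+o(\eta).
\]
\end{lemma}

\begin{proof}
Set $\br:=\nabla q-\nabla^\perp h$ and integrate the product rule
\[
 \curl(h\bu_\eta)=h\,\omega_\eta+\bu_\eta\cdot\nabla q-\bu_\eta\cdot\br
\]
over $\OO_\eta$. The left side gives $\Lambda_\eta(h)$ by Green's theorem. Being divergence-free and tangent to the walls, $\bu_\eta$ is orthogonal to $\nabla(q-\delta x_1/L)$, so the middle term gives $\delta I(\OO_\eta)$. Finally, $\br$ is continuous and vanishes on $\overline\OO$. The set $\OO_\eta\setminus\OO$ lies within distance $O(\eta)$ of $\G$, so it has area $O(\eta)$ and $\br=o(1)$ uniformly on it. The integral of $|\bu_\eta|\le|\bu|+|\bu_\eta-\bu|$ over this set is $O(\eta)$ by Lemma~\ref{lm:stab}. The last term therefore gives $o(\eta)$.
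\end{proof}

\subsection{Shape derivative of the power loss}

Write $\omega_\eta^2=2\omega\omega_\eta-\omega^2+(\omega_\eta-\omega)^2$ in Lemma~\ref{lm:ens}. The last term contributes $O(\eta^2)$ by Lemma~\ref{lm:stab}. By~\eqref{CR}, Lemma~\ref{lm:circ} applies to the first term with $(h,q,\delta)=(\mu\omega,p,0)$. Hence
\begin{equation}\label{Jexp}
 \JPL(\OO_\eta)=2\Lambda_\eta(\mu\omega)-\mu\int_{\OO_\eta}\omega^2\dV+o(\eta).
\end{equation}
Only the fixed function $\omega$ appears on the right. The shape derivative thus exists, and~(\ref{transport}a) and~\eqref{dLambda} give
\[
 \langle\JPL'(\OO),\bth\rangle
 =\int_\G\Big\{2\dot U\eps\mu\omega+\big[2U\eps\mu\,\partial_n\omega-\eps\mu\omega\,(2U\kappa+\eps\omega)\big]\theta_n\Big\}\ds .
\]
Now substitute~\eqref{wall}, which in particular gives $2U\kappa+\eps\omega=f_s/\mu$. The term $\dot UU\kappa$ integrates to zero by~(\ref{geom}b), and we are left with
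\[
 \langle\JPL'(\OO),\bth\rangle
 =\int_\G\Big\{2\dot Uf_s+\Big[2U\partial_sp+2U\kappa f_s-\frac{f_s^2}{\mu}\Big]\theta_n\Big\}\ds .
\]
Integrating the pressure term by parts completes the proof of the first formula, which is Proposition~2 of~\cite{BLV}.

\begin{prop}\label{pr:J}
For every admissible $\bth\in\Theta$, the shape derivative of the power loss exists and equals
\[
 \langle\JPL'(\OO),\bth\rangle
 =\sum_{\eps=\pm}\int_{\G^\eps}\Big\{\Big[\frac{2c\ell^\eps\kappa}{L}f_s-\frac1\mu f_s^2\Big]\theta_n
 +\frac{2c}{L}\big(\dot\ell^\eps f_s-\ell^\eps(\partial_s\theta_n)\,p\big)\Big\}\ds,
\]
with $\dot\ell^\eps$ given by~\eqref{ldot}.
\end{prop}

\subsection{Shape derivative of the mass flow rate}

Lemma~\ref{lm:circ} with $(h,q,\delta)=(\mu\hat\omega,\hat p,1)$ gives
\begin{equation}\label{Iexp}
 I(\OO_\eta)=\Lambda_\eta(\mu\hat\omega)-\mu\int_{\OO_\eta}\hat\omega\,\omega_\eta\dV+o(\eta).
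\end{equation}
We claim that $\omega_\eta$ may be replaced here by $\omega$. The bounded field $\bv:=\buh\circ T_\eta^{-1}$ vanishes on $\G_\eta$, and the chain rule gives $\curl\bv=\hat\omega+O(\eta)$ and $\Div\bv=O(\eta)$ in $L^\infty(\OO_\eta)$. With $\br:=\nabla p-\mu\nabla^\perp\omega$, the momentum equation on $\OO_\eta$ reads $\nabla(p_\eta-p)-\mu\nabla^\perp(\omega_\eta-\omega)=-\br$. Testing it against $\bv$ yields
\[
 \mu\int_{\OO_\eta}(\omega_\eta-\omega)\curl\bv\dV=\int_{\OO_\eta}(p_\eta-p)\Div\bv\dV-\int_{\OO_\eta\setminus\OO}\br\cdot\bv\dV .
\]
The last integral is $o(\eta)$, as in Lemma~\ref{lm:circ}. By Lemma~\ref{lm:stab}, the pressure integral is $O(\eta^2)$, and so is the effect of replacing $\curl\bv$ by $\hat\omega$. This proves the claim, and~\eqref{Q} and~\eqref{Iexp} give
\begin{equation}\label{Qexp}
 \CQ(\OO_\eta)=\Lambda_\eta(\mu\hat\omega)+\int_{\OO_\eta}\Big(\frac cL-\mu\,\omega\hat\omega\Big)\dV-Q_0+o(\eta).
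\end{equation}
Again only fixed functions appear. We differentiate by~(\ref{transport}a) and~\eqref{dLambda} and substitute~\eqref{wall}. Since $\mu\omega\hat\omega=(f_s/\mu-2U\kappa)\hat f_s$, the result is
\[
 \langle\CQ'(\OO),\bth\rangle
 =\int_\G\Big\{\dot U\hat f_s+\Big[U\partial_s\hat p+U\kappa\hat f_s-\frac{f_s\hat f_s}{\mu}+\frac cL\Big]\theta_n\Big\}\ds .
\]
It remains to integrate the pressure term by parts. Along $\G^\eps$, which runs from $\bz^\eps$ to $\bz^\eps-L\be_1$, the net change of $\hat p$ is $-1$. Thus
\[
 \int_{\G^\eps}U(\partial_s\hat p)\,\theta_n\ds=-\int_{\G^\eps}U\hat p\,\partial_s\theta_n\ds-U\theta_n(\bz^\eps).
\]
At $\bz^\eps$ we have $\theta_1=0$ and, by~(\ref{geom}a), $n_2=-\eps\tau_1$, so $-U\theta_n=\eps\,\theta_2u_1$ there. This completes the proof of the second formula.

\begin{prop}\label{pr:Q}
For every admissible $\bth\in\Theta$, the shape derivative of the mass flow rate functional exists and equals
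\begin{align*}
 \langle\CQ'(\OO),\bth\rangle
 &=\sum_{\eps=\pm}\int_{\G^\eps}\Big\{\Big[\frac{c\ell^\eps\kappa}{L}\hat f_s-\frac1\mu f_s\hat f_s+\frac cL\Big]\theta_n
 +\frac cL\big(\dot\ell^\eps\hat f_s-\ell^\eps(\partial_s\theta_n)\,\hat p\big)\Big\}\ds\\
 &\qquad+[\theta_2u_1](\bz^+)-[\theta_2u_1](\bz^-).
\end{align*}
\end{prop}

\begin{remark}
This is Proposition~3 of~\cite{BLV}, except that the arXiv version of that paper prints the curvature term without the factor $\hat f_s$. The omission is a misprint, and the factor cannot be dropped. If both versions held for a channel with two sinusoidal walls, then $\int_\G U\kappa(1-\hat f_s)\theta_n\ds$ would vanish for all smooth $\bth\in\Theta$, forcing $\hat f_s\equiv1$. By~(\ref{wall}b), the harmonic function $\mu\hat\omega$ would equal $\pm1$ on $\G^\pm$. The maximum principle and~(\ref{wall}a) would then give $\partial_s\hat p\ge0$ on $\G^+$, whereas $\int_{\G^+}\partial_s\hat p\ds=-1$.
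\end{remark}

\section{Conclusions}\label{sc:concl}

We obtained both sensitivity formulas of~\cite{BLV} from the product rule for $\curl(h\bu_\eta)$. In the expansions~\eqref{Jexp} and~\eqref{Qexp}, the shape enters only through the regions of integration and the wall lengths, so the derivatives and their existence follow from elementary calculus. The argument makes essential use of the planar setting and of the uniform wall speed. We have not considered the flows with suspended particles treated in~\cite{BLVZ}.

\appendix
\section{Proofs}\label{app}

We identify plane vectors with complex numbers. With $\zeta:=\partial_s\bth/\bt\in L^\infty(\G)$, the wall condition on $\OO_\eta$ reads
\begin{equation}\label{trace}
 \bu_\eta\circ T_\eta=U_\eta\,m_\eta\,\bt\ \text{ on }\G,\qquad m_\eta:=\frac{1+\eta\zeta}{|1+\eta\zeta|}.
\end{equation}
Here $U_\eta=U+O(\eta)$ and $m_\eta=1+O(\eta)$ uniformly. Admissibility and the trace theorem give $m_\eta\in H^{1/2}(\G)$.

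\subsection{Proof of Lemma~\ref{lm:stab}}

We first check that $\|m_\eta-1\|_{H^{1/2}(\G)}=O(\eta)$. This is evident if $\bth$ is $C^2$ along $\G$. In general, the angle between $m_\eta(s)$ and $m_\eta(t)$ is small, so their distance is comparable to its sine. Hence $|m_\eta(s)-m_\eta(t)|$ is comparable, with uniform constants, to
\[
 \big|\operatorname{Im}\big[(1+\eta\zeta(s))(1+\eta\overline{\zeta(t)})\big]\big|=|\eta A(s,t)+\eta^2B(s,t)|,
\]
where $A$ and $B$ do not depend on $\eta$. The $H^{1/2}$ seminorm of $m_\eta$ on each wall is therefore comparable to the norm of $\eta A+\eta^2B$ in $L^2(\mathrm{d}s\,\mathrm{d}t/\operatorname{dist}(s,t)^2)$. It is finite for two nonzero values of $\eta$, so $A$ and $B$ have finite norm, and the seminorm is $O(\eta)$.

Now set $\bv:=\bu_\eta\circ T_\eta-\bu$, $q:=p_\eta\circ T_\eta-p$ and $E:=\|\bv\|_{H^1(\OO)}+\|q\|_{L^2(\OO)}$. By~\eqref{trace}, we have just shown that $\|\bv\|_{H^{1/2}(\G)}=O(\eta)$. Since $\nabla T_\eta$ differs from the identity by $O(\eta)$ in $L^\infty$, pulling the weak Stokes equations back from $\OO_\eta$ to $\OO$ changes their coefficients by $O(\eta)$ in $L^\infty$. Subtracting the equations for $(\bu,p)$ gives
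\[
 \|\nabla q-\mu\Delta\bv\|_{H^{-1}(\OO)}+\|\Div\bv\|_{L^2(\OO)}\le C\eta\,(1+E).
\]
Then~\eqref{wellposed} yields $E\le C'\eta(1+E)$, whence $E=O(\eta)$. Finally, $\bu\circ T_\eta-\bu=O(\eta)$ in $H^1(\OO)$ and $p\circ T_\eta-p=O(\eta)$ in $L^2(\OO)$, because $\bu$ is $C^2$ and $p$ is $C^1$. The lemma follows on changing variables back to $\OO_\eta$. \qed

\subsection{Proof of Lemma~\ref{lm:ens}}

As $\bu_\eta$ is divergence-free, $2|\bD[\bu_\eta]|^2=\omega_\eta^2-4\det\nabla\bu_\eta$. In view of~\eqref{J}, we must show that $\int_{\OO_\eta}\det\nabla\bu_\eta\dV=0$. For $\bv\in H^1(\OO_\eta)$, the integral of $\det\nabla\bv=\nabla^\perp v_1\cdot\nabla v_2$ depends only on the wall values of $\bv$, because $\int\nabla^\perp a\cdot\nabla b\dV=0$ when $a$ or $b$ vanishes on the walls. It thus suffices to find one field with the wall values of $\bu_\eta$ and zero Jacobian.

By~(\ref{geom}b), $\bt$ has a smooth periodic argument. Being uniformly close to $1$, $m_\eta$ has an argument in $H^{1/2}$. So~\eqref{trace} gives $\bu_\eta=U_\eta e^{i\phi}$ on $\G_\eta$ for some real $\phi\in H^{1/2}(\G_\eta)$. Choose a smooth function $\rho$ equal to $c\ell_\eta^\pm/L$ in a neighborhood of $\G_\eta^\pm$, and extend $\phi$ to a function in $H^1(\OO_\eta)$ supported in these two neighborhoods. Then $\bv:=\rho e^{i\phi}$ has the required wall values, and $\det\nabla\bv=\rho\,\nabla^\perp\rho\cdot\nabla\phi=0$. \qed

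\end{document}
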